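\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\slr}{\mathfrak{sl}(2,\mathbb{R})}
\newcommand{\Gev}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\SU}{\operatorname{SU}}
\newcommand{\SL}{\operatorname{SL}}

\begin{document}

\title{Optimal Costs of Steering, Estimation, and Tracking\\ for Complete Distinguished Ensemble Systems}
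\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distinguished ensemble systems of X.~Chen are approximately path-controllable and observable. We determine what an accuracy $\epsilon$ costs, measured by the ${\rm L}^1$-norm of the input. We consider driftless distinguished systems with complete control vector fields, whose parametrization functions range over a compact connected set with nonempty interior in a $d$-dimensional affine space.

For profiles of Gevrey order $s\ge1$, the worst-case cost of steering between homotopic profiles has exact order either $(\log 1/\epsilon)^{s}$ or $(\log 1/\epsilon)^{1+d(s-1)}$. The same alternative holds for estimating the initial profile from a single experiment, provided that the population measure is lower regular and the output noise is a sufficiently high power of $\epsilon$. Two dual rank conditions, each checked at one point, decide which exponent occurs. Following a prescribed path is much more expensive: for analytic paths the worst-case cost is $\epsilon^{-(1+o(1))\log_2\log(1/\epsilon)}$ for every system in the class.
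\end{abstract}

\section{Introduction}

A controller that broadcasts one signal to a continuum of systems, and reads back only a population average, can sometimes steer and identify every member. Chen~\cite{Chen} found a structure that guarantees this for nonlinear systems. If the control vector fields are \emph{distinguished} and the observation functions are \emph{codistinguished}, then the ensemble can follow any path approximately, and different initial profiles can be told apart by some input.

Both conclusions come from the Stone--Weierstrass theorem. They leave open how much input is needed, how a profile can be recovered from one noisy experiment, and whether some distinguished systems are better designs than others. This paper answers these questions with matching upper and lower bounds.

\subsection{Mathematical model and three tasks}

We study the driftless form of the model in~\cite{Chen}:
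\begin{equation}\label{eq:sys}
\dot x_\sigma(t)=\sum_{i=1}^m\sum_{j=1}^r u_{ij}(t)\rho_j(\sigma)f_i(x_\sigma(t)),\qquad
y(t)=\int_\Sigma\phi(x_\sigma(t))\,d\mu(\sigma).
\end{equation}
The parameter $\sigma$ ranges over a compact set $\Sigma$, the states lie in a connected analytic manifold $M$ of positive dimension, and $\phi=(\phi^1,\dots,\phi^l)$. A \textbf{profile} is a continuous map $\Sigma\to M$. The \textbf{cost} of an input is $\int\sum_{i,j}|u_{ij}(t)|\,dt$.

There are three tasks. \emph{Steering} brings a known profile within $\epsilon$ of a target. \emph{Estimation} recovers an unknown initial profile within $\epsilon$ from the noisy output of one input. \emph{Tracking} keeps the profile within $\epsilon$ of a prescribed path at all times. For the first two tasks, the least cost is also the minimum time under the constraint $\sum|u_{ij}|\le1$.

\subsection{Compact and noncompact structure: examples}

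Let $d$ be the number of parameters, let the profiles have Gevrey order $s$ (analytic if $s=1$), and put $\omega=\log(1/\epsilon)$. Equip $\SO(3)$ with the left-invariant fields $E_{ij}-E_{ji}$, and $\SL(3,\R)$ with the fields $E_{ij}$ and $E_{ii}-E_{jj}$, $i\ne j$. The following three systems are distinguished, and Theorem~\ref{thm:main} gives the exact orders of their costs.
\begin{center}
\begin{tabular}{llll}
\hline
state space & observed entries & steering & estimation\\
\hline
$\SO(3)$ & $g$ & $\omega^{1+d(s-1)}$ & $\omega^{1+d(s-1)}$\\
$\SL(3,\R)$ & $g$ & $\omega^{s}$ & $\omega^{s}$\\
$\SL(3,\R)\times\SO(3)$ & $g_1\otimes g_2$ & $\omega^{1+d(s-1)}$ & $\omega^{s}$\\
\hline
\end{tabular}
\end{center}
The difference comes from hyperbolic flows. They amplify small inputs and small output differences exponentially, and this removes $d$ from the exponent.

\subsection{Literature review}

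Qualitative controllability of nonlinear ensembles is studied in~\cite{LK,ABS,Chen,ZL}, and qualitative observability in~\cite{Chen,ChenBloch}. Quantitative results mostly concern two-level quantum systems. For one parameter on $\SU(2)$, spectral factorization gives pulses whose length is proportional to a polynomial degree~\cite{SLR,LYC}. Commutator constructions are analyzed in~\cite{BHC,Rossi}. Recent work on multivariable quantum signal processing~\cite{Low,JWYZ} counts oracle calls in quantum circuits, which is a different resource. For a single nonholonomic system, path approximation and its complexity are treated in~\cite{Liu,Jean}.

We use several known ideas. Linearized excitation as a Fourier sum along a curve is the $k$-space picture of~\cite{PNM}. Short sampling curves and their loss of stability are studied in~\cite{GRUV}. Our Cantor-type nodes are in the spirit of the non-pluripolar curve of~\cite{DF}. Multiplication by group commutators is used in~\cite{BC}, and exponential distortion of unipotent subgroups in~\cite{LMR}. We also use a Newton iteration with loss of regularity~\cite{Moser} and metric entropy~\cite{KT}.

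\subsection{Outline of contribution and organization of the paper}

\emph{Steering and estimation.} Section~\ref{sec:cost} attaches an ideal $\n$ to every distinguished system with complete control fields. If $\Sigma$ has interior points, the steering exponent is $s$ when $\n$ spans the tangent space, and $1+d(s-1)$ otherwise. The estimation exponent follows the same rule, with the derivatives of the observation functions along $\n$ required to span the cotangent space. Combining the two constructions steers an unknown profile using only the output.

\emph{Tracking.} Section~\ref{sec:track} shows, in the same setting, that path-controllability has a superpolynomial cost. We find the asymptotics of its logarithm, including the constant, for analytic paths. We do the same for all Gevrey orders when the action has discrete stabilizers.

The cost does not charge for switchings, and the multiplicative constants depend on the system, in particular on $d$. The upper bounds also hold with a drift (Remarks~\ref{rmk:drift} and~\ref{rmk:drift2}). The lower bounds are proved without one. Section~\ref{sec:def} fixes the notation and the standing assumptions.

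\section{Definitions and Notations}\label{sec:def}

\subsection{Parameters and profiles}

\emph{1. Parameters.} As in~\cite{Chen}, $\Sigma$ is compact and connected, the $\rho_j$ separate points, and one of them, denoted by $\varrho$, has no zero. We may take $\varrho>0$. Identify $\Sigma$ with its image under $\rho=(\rho_1,\dots,\rho_r)$, and let $d\ge1$ be the dimension of its affine hull. Some $d$ of the $\rho_j$ are coordinates on this hull. Thus $\Sigma\subset\R^d$, and the $\rho_j$ are affine functions that include $\sigma_1,\dots,\sigma_d$. If $1\notin\operatorname{span}\{\rho_j\}$, then all $\rho_j$ are linear, and hence $0\notin\Sigma$.

The finite measure $\mu$ is assumed \textbf{lower regular}: for some $c,d_\mu>0$, each ball of radius $t\le1$ centered in $\Sigma$ has measure at least $ct^{d_\mu}$. Lebesgue measure on a box is an example.

\emph{2. Profiles.} Fix a closed analytic embedding of $M$ into a Euclidean space. Profiles are compared in the sup-norm $\|\cdot\|_\infty$. For $s,R\ge1$, a profile or scalar function $a$ belongs to $\Gev^s_R$ if it extends to the $1/R$-neighborhood of $\Sigma$, with the same target space, so that
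\[
|\partial^\alpha a|\le R^{1+|\alpha|}(\alpha!)^s\quad\text{for all }\alpha .
\]
For paths of profiles we use the same definition on $[0,1]\times\Sigma$. Products, derivatives, and compositions with fixed analytic maps on compact sets only change $R$.

\subsection{Lie groups, Lie algebras, and representations}

\emph{1. Distinguished systems.} Let $\g=\operatorname{span}\{f_i\}$ and $V=\operatorname{span}\{\phi^j\}$. All $f_i$ and $\phi^j$ are analytic. We need only the following consequences of the definitions of distinguished fields and codistinguished functions in~\cite{Chen}:
\begin{enumerate}
\item[1)] $\g$ is a Lie algebra, $[\g,\g]=\g$, and $\g$ spans every tangent space;
\item[2)] $\g V=V$, and $\phi$ is an injective immersion.
\end{enumerate}
Here $\g V$ is the span of the Lie derivatives $X\psi$ with $X\in\g$, $\psi\in V$. We call~\eqref{eq:sys} a \textbf{complete distinguished system} if these properties hold and every $f_i$ is complete. We assume this throughout.

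By Palais' theorem~\cite{Palais}, the simply connected group $G$ with Lie algebra $\g$ acts transitively on $M$ from the right. After replacing the $\phi^j$ by a basis of $V$, we have $\phi(xg)=\phi(x)\pi(g)$ for a matrix representation $\pi$. This replacement changes the noise level by a constant factor, which the proofs allow. Fix an inner product on $\g$, and let $|g|$ be the left-invariant distance from $g$ to the identity.

\emph{2. Propagators and words.} Put $U_j=\sum_iu_{ij}f_i$. Then $x_\sigma(t)=x_\sigma(0)p(t,\sigma)$, where the \textbf{propagator} $p$ starts at the identity and solves $\dot p=p\sum_j\rho_jU_j$. Up to constant factors, we may use $\int\sum_j|U_j|\,dt$ as the cost. A \textbf{word} is a finite product of letters $\exp((k\cdot\rho)X)$, with $k\in\R^r$ and $X\in\g$. It is produced by a piecewise constant input, and each letter costs $|k|_1|X|$. The inverse of a word has the same cost.

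\emph{3. Products near the identity.} A \emph{function algebra} is a unital Banach algebra $A$ of functions on $\Sigma$ that contains the $\rho_j$ and whose norm dominates $\|\cdot\|_\infty$. We norm $A\otimes\g$ by summing over coordinates. For small real elements of $A\otimes\g$, the Baker--Campbell--Hausdorff (BCH) formula gives
\begin{align}
\textstyle\prod_j\exp F_j&=\textstyle\exp\big(\sum_jF_j+O((\sum_j\|F_j\|)^2)\big),\label{eq:sum}\\
e^{F}e^{F'}e^{-F}e^{-F'}&=\exp\big([F,F']+O(\|F\|\|F'\|(\|F\|+\|F'\|))\big).\label{eq:comm}
\end{align}
In~\eqref{eq:sum}, $\sum_j\|F_j\|$ must be small. The constants depend only on $\g$.

\subsection{Miscellaneous}

The letters $c,C$ denote positive constants that may depend on the system and on fixed data such as $s$ and $R$, but never on $\epsilon$. We take $\epsilon$ small and write
\[
\omega=\log(1/\epsilon),\qquad \gamma=1+d(s-1)\ge s .
\]
A \textbf{tour} of a finite set is a closed polygonal line through the origin and the set. The Chebyshev polynomials are denoted by $T_k$.

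\section{Costs of Steering and Estimation}\label{sec:cost}

\subsection{Two rank conditions and the main theorem}

\begin{definition}[Costs]
Fix $s,R\ge1$ and $\beta>d_\mu+2$.
\begin{enumerate}
\item[1)] $\mathsf S(\epsilon)$ is the infimum of all $L$ such that, for any two homotopic profiles $x,\hat x\in\Gev^s_R$, an input of cost at most $L$ steers $x$ to within $\epsilon$ of $\hat x$.
\item[2)] $\mathsf E(\epsilon)$ is the infimum of the costs of inputs with the following property: any two initial profiles in $\Gev^s_R$ whose outputs differ by at most $\epsilon^\beta$ at all times are within $\epsilon$ of each other.
\end{enumerate}
\end{definition}

Let $\n$ be the span of all subalgebras of $\g$ isomorphic to $\slr$. It is invariant under $\Ad G$, hence an ideal.

\begin{definition}[Rank conditions]
The system satisfies
\begin{align*}
{\rm(C)}\quad&\text{if }\{X(x)\mid X\in\n\}=T_xM,\\
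{\rm(O)}\quad&\text{if }\{d\psi_x\mid\psi\in\n V\}=T^*_xM .
\end{align*}
Put $\gamma_c=s$ if {\rm(C)} holds and $\gamma_c=\gamma$ otherwise. Define $\gamma_o$ from {\rm(O)} in the same way.
\end{definition}

The two ranks do not depend on $x$, because $\n$ and $\n V$ are $G$-invariant.

\begin{theorem}\label{thm:main}
Let~\eqref{eq:sys} be a complete distinguished system with lower regular $\mu$. Let $s\ge1$ and $\beta>d_\mu+2$. For small $\epsilon$, the following hold:
\begin{enumerate}
\item[1)] For every $R$, we have $\mathsf S(\epsilon)\le C\omega^{\gamma_c}$ and $\mathsf E(\epsilon)\le C\omega^{\gamma_o}$.
\item[2)] If $\Sigma$ has interior points in $\R^d$ and $R$ is large enough, then $\mathsf S(\epsilon)\ge c\,\omega^{\gamma_c}$ and $\mathsf E(\epsilon)\ge c\,\omega^{\gamma_o}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:loop}
Under the assumptions of item~1, let $\hat x\in\Gev^s_R$. There is a controller that sees only $y$, with errors at most $\epsilon^\beta/2$, and brings every initial profile in $\Gev^s_R$ homotopic to $\hat x$ to within $C\epsilon$ of $\hat x$. Its cost is at most $C\omega^{\max(\gamma_c,\gamma_o)}$.
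\end{corollary}

We first record the role of $\n$. Let $G_\n$ be the connected subgroup with Lie algebra $\n$. It is closed, since it is normal and $G$ is simply connected. The standard facts used next can be found in~\cite{Knapp}.

\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item[1)] $\g$ is spanned by subalgebras isomorphic to $\slr$ or $\su(2)$.
\item[2)] If a representation $\pi'$ of $G$ is trivial on $G_\n$, then $\|\pi'(g)\|\le C(1+|g|)^C$.
\item[3)] $G/G_\n$ is isomorphic to a closed matrix group.
\end{enumerate}
\end{lemma}

\begin{proof}
A simple real Lie algebra contains $\su(2)$ if it is compact and $\slr$ otherwise. The span in item~1 is therefore an ideal containing a Levi subalgebra. The quotient is solvable and perfect, so it is zero.

For the same reason, $\g/\n$ has a compact Levi subalgebra. Since $\g/\n$ is perfect, its radical acts trivially in every irreducible representation. So $d\pi'(\g)$ is block triangular with skew-symmetric diagonal blocks in a suitable basis. Variation of constants along a shortest path to $g$ gives item~2.

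Finally, $G/G_\n$ is the semidirect product of a compact group and its simply connected radical. A faithful representation of $\g/\n$ embeds that radical as a closed unipotent group. Adding a faithful representation of the compact quotient gives an injective proper representation.
\end{proof}

\subsection{Exponential sums on short tours}

Both upper bounds use exponential sums whose frequencies can be visited quickly. We start from ordinary Fourier approximation. The next lemma holds for any compact $\Sigma\subset(-b,b)^d$.

\begin{lemma}\label{lem:fourier}
Let $n$ be large. Every $a\in\Gev^s_R$ is within $e^{-n}$ on $\Sigma$ of a sum $\sum c_ke^{\ii k\cdot\sigma}$ over a fixed lattice, and also of a sum $\sum c_k\prod_iT_{k_i}(\sigma_i/b)$. In both sums, $|k|\le Cn^s$ and $|c_k|\le C$.
\end{lemma}

\begin{proof}
There are cutoffs $\varphi_n$, equal to $1$ on $\Sigma$ and supported in a fixed small neighborhood, with $|\partial^\alpha\varphi_n|\le(Cn)^{|\alpha|}$ for $|\alpha|\le n$~\cite[Thm.~1.4.2]{H1}. By Leibniz' rule, $|\partial_i^n(\varphi_na)|\le(Cn^s)^n$. Extend $\varphi_na$ periodically. Its Fourier coefficients are bounded by $C$ and by $(Cn^s/|k|)^n$, so truncation at a large multiple of $n^s$ gives the first sum. For the second, apply the same argument to $a(b\cos\vartheta_1,\dots,b\cos\vartheta_d)$ on the torus and average over sign changes.
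\end{proof}

\begin{lemma}\label{lem:interp}
For every $D\ge1$ there is $B\ge e$ with the following property. Given $\ell,N>0$ and an integer $n\ge1$, there is a finite set $\Lambda\subset\R^D$ with a tour of length at most $B\ell(1+N/\ell)^D$. For each $k\in[-N,N]^D$ there are real numbers $(b_{k'})_{k'\in\Lambda}$, supported on $|k'-k|_\infty\le\ell$, such that $\sum|b_{k'}|\le B^n$ and
\[
\Big\|e^{k\cdot\zeta}-\sum_{k'}b_{k'}e^{k'\cdot\zeta}\Big\|\le2\|e^{k\cdot\zeta}\|\Big(\frac{eB\ell\|\zeta\|}{n}\Big)^n .
\]
Here $\zeta$ is any $D$-tuple in a commutative Banach algebra with $\|\zeta\|:=\sum\|\zeta_i\|\le n/(2\ell)$.
\end{lemma}

\begin{proof}
Choose $J$ with $n\le2^J<2n$. Put $b=2^{D+1}$ and
\[
\mathcal C=\Big\{\sum_{j=1}^J\delta_jb^{-j}\ \Big|\ \delta_j\in\{0,1\}\Big\}.
\]
The points of $\mathcal C^D$ lie on a tree rooted at $0$, with at most $2^{Dj}$ edges of length at most $Db^{-j}$ at level $j$. Its total length is at most $D$. Cover $[-N,N]^D$ by grid cubes $\ell(z+[0,1]^D)$, and let $\Lambda$ be the union of the sets $\ell(z+\mathcal C^D)$. Join the roots along grid edges and walk around the resulting tree. This gives the tour.

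Fix $v\in\mathcal C$. Exactly $2^{J-j}$ points first differ from $v$ in digit $j$, and they are at distance at least $b^{-j}/2$ from $v$. Hence $\prod_{v'\ne v}|v-v'|\ge(2b^2)^{-2^J}$, and every Lagrange polynomial of $\mathcal C$ is bounded by $(2b^2)^{2n}$ on $[0,1]$.

Let $b_{k'}$ be the values at $k$ of the tensor Lagrange polynomials of a cube containing $k$. Then $\sum|b_{k'}|\le B^n$, and $P(k)=\sum b_{k'}P(k')$ for all polynomials of degree less than $n$. Apply this to the Taylor polynomial of $k'\mapsto e^{(k'-k)\cdot\zeta}$, whose remainder has norm at most $2(\ell\|\zeta\|)^n/n!$.
\end{proof}

\begin{proposition}\label{prop:synth}
Fix $R$, $\theta>0$, and $\lambda\in\{1,\ii\}$. For large $\omega$ there is a finite set $\Lambda\subset\R^r$ such that every $a\in\Gev^s_R$ is within $Ce^{-\omega}$ on $\Sigma$ of a sum $\sum_{k\in\Lambda}c_ke^{\lambda k\cdot\rho}$, with the following bounds:
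\begin{enumerate}
\item[1)] If $\lambda=\ii$, then $\Lambda$ has a tour of length at most $C\omega^\gamma$, and $\sum|c_k|\le e^{\theta\omega}$.
\item[2)] If $\lambda=1$, then $\Lambda$ has a tour of length at most $C\omega^s$, and $\sum|c_k|\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We call the sum of the absolute values of the coefficients the \emph{mass}.

1) Lemma~\ref{lem:fourier} gives a sum with frequencies at most $N=C\omega^s$ and mass at most $\omega^C$. Apply Lemma~\ref{lem:interp} to each term, with $\zeta=\ii\sigma$, $n=\lfloor\theta\omega/(2\log B)\rfloor$, and $\ell=\eta n$. The error is at most $\omega^C(C\eta)^n$, which is below $e^{-\omega}$ for a small fixed $\eta$. The tour has length at most $C\omega(\omega^{s-1})^d$.

2) Apply the polynomial part of Lemma~\ref{lem:fourier} in the variables $e^{\sigma_1},\dots,e^{\sigma_d}$. We obtain a polynomial $P$ in these variables, within $e^{-\omega}$ of $a$, with degree at most $N=\lceil C\omega^s\rceil\ge\omega$ and mass at most $e^{C_1N}$.

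We now reduce the mass. The values of $e^\varrho$ lie in a compact interval $I\subset(1,\infty)$. Apply Runge's theorem on the union of $I$ and a disc of radius slightly larger than $1$. It gives a real polynomial $Q$ of mass at most $1/100$ with $|1-Q|\le1/100$ on $I$. Then
\[
Q_K=\sum_{j>K}\binom{2K+1}{j}Q^j(1-Q)^{2K+1-j}
\]
has mass at most $(4\cdot0.01\cdot1.01)^K\le e^{-K}$. By symmetry, $|1-Q_K|\le e^{-K}$ on $I$. For $K=\lceil(C_1+1)N\rceil$, the product $P\cdot Q_K(e^\varrho)$ is within $Ce^{-\omega}$ of $a$. It is a sum of exponentials $e^{k\cdot\rho}$, $|k|\le CN$, of mass at most $e^{-N}$.

Apply Lemma~\ref{lem:interp} with $\zeta=\rho$, $n=\lfloor N/\log B\rfloor$, and $\ell=\eta n$. The mass becomes at most $1$. The error is at most $e^{CN}(C\eta)^n\le e^{-N}$ for small $\eta$, and the tour has length $O(N)$.
\end{proof}

\subsection{Proof of the upper bound for estimation}\label{ssec:est}

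The algebra $\slr$ is spanned by elements that act on $V$ diagonalizably with real eigenvalues. Elements of $\su(2)$ act diagonalizably on $V\otimes\C$ with imaginary eigenvalues. By Lemma~\ref{lem:structure} and $\g V=V$, the space $V\otimes\C$ is spanned by finitely many functions $\psi$ such that
\[
H\psi=\lambda\psi\quad\text{for some }H\in\g\text{ and }\lambda\in\{1,\ii\}.
\]
We can choose them so that the span of those with $\lambda=1$ contains $\n V$.

Fix such a $\psi$ and $0<\theta<\beta-d_\mu-2$. For $x,x'\in\Gev^s_R$, the function $D=\psi\circ x-\psi\circ x'$ lies in a fixed class $\Gev^s_{R'}$. Proposition~\ref{prop:synth} gives a set $\Lambda$, independent of $x$ and $x'$, such that
\[
\overline D=\sum_{k\in\Lambda}c_ke^{\lambda k\cdot\rho}+O(\epsilon^\beta),\qquad\sum|c_k|\le\epsilon^{-\theta}.
\]
Use the input with propagator $\exp((k(t)\cdot\rho)H)$, where $k(t)$ runs along the tour. When $k(t)=k$, the $\psi$-component of the output difference is $\int e^{\lambda k\cdot\rho}D\,d\mu$. If the outputs differ by $O(\epsilon^\beta)$, then $\int|D|^2d\mu\le C\epsilon^{\beta-\theta}$.

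The functions $D$ are uniformly bounded and Lipschitz. Lower regularity therefore gives $\|D\|_\infty^{d_\mu+2}\le C\int|D|^2d\mu$, so $\|D\|_\infty=o(\epsilon)$.

Each tour returns all systems to their initial states, so the tours for the different $\psi$ can be concatenated. Since $\phi$ is bi-Lipschitz on compact sets, we obtain $\|x-x'\|_\infty=o(\epsilon)$ at cost $O(\omega^\gamma)$.

Suppose that (O) holds. Then a basis of $\n V$ defines an immersion. On the compact set containing all profiles in $\Gev^s_R$, it is bi-Lipschitz for pairs of points at distance at most some $\epsilon_0>0$. First run the preceding input for a fixed accuracy below $\epsilon_0$. Then run only the tours with $\lambda=1$, for accuracy $\epsilon$. The cost is $O(\omega^s)$. \qed

\subsection{Proof of the upper bound for steering}

The proof reduces to the following statement about one-parameter subgroups.

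\begin{proposition}\label{prop:one}
Fix $Z\in\g$, and let $a\in\Gev^s_R$ be real. Then $\exp(aZ)$ is uniformly within $\epsilon$ of a word of cost at most
\begin{enumerate}
\item[1)] $C\omega^s$, if $Z$ is a nilpotent element of a subalgebra $\slr$;
\item[2)] $C\omega^\gamma$, if $Z$ lies in a subalgebra $\su(2)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of item~1]
Choose $H$ with $[H,Z]=Z$. Apply Proposition~\ref{prop:synth} to $a/\varrho$, with $\lambda=1$ and accuracy $O(\epsilon^2)$, and take real coefficients. Ordering $\Lambda$ along its tour, we have
\[
\prod_{k\in\Lambda}e^{(k\cdot\rho)H}e^{c_k\varrho Z}e^{-(k\cdot\rho)H}=\exp\Big(\varrho\sum_kc_ke^{k\cdot\rho}Z\Big).
\]
After adjacent $H$-letters are merged, the cost is at most $C(\omega^s+\sum|c_k|)$.
\end{proof}

Item~2 is proved in Section~\ref{ssec:su2}. We now deduce the bound on $\mathsf S$.

If (C) holds, choose $Z_1,\dots,Z_k$ of the first kind that span $\n$. Otherwise choose elements of the two kinds that span $\g$. In either case, $\Psi(x,a)=xe^{a_1Z_1}\cdots e^{a_kZ_k}$ is a submersion in $a$ at $a=0$. Restrict $a$ to the orthogonal complement of $\ker\partial_a\Psi(x,0)$, which depends analytically on $x$. The inverse function theorem gives an analytic map $a(x,x')$ near the diagonal with $\Psi(x,a(x,x'))=x'$. So two nearby Gevrey profiles differ by $k$ factors of the form treated in Proposition~\ref{prop:one}.

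The set $\Gev^s_R$ is totally bounded, and nearby profiles are homotopic. Choose a fine finite net in it. For each homotopic pair in the net, subdivide a homotopy finely. Replace the intermediate profiles by nearby analytic ones, using polynomial approximation and an analytic tubular retraction onto $M$. It follows that any homotopic $x,\hat x\in\Gev^s_R$ satisfy
\[
\hat x=x\prod_{j=1}^J\exp(a_jZ_{i_j}),\qquad a_j\in\Gev^s_{R'},
\]
with $J$ and $R'$ bounded independently of the pair. Approximating each factor within $\epsilon/C$ proves $\mathsf S(\epsilon)\le C\omega^{\gamma_c}$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:loop}]
Run the input of Section~\ref{ssec:est}, which restores the unknown profile $x$. Choose any $x'\in\Gev^s_R$ consistent with the measurements. Then $\|x-x'\|_\infty\le\epsilon$, so $x'$ is homotopic to $\hat x$. Apply the word that steers $x'$ to within $\epsilon$ of $\hat x$. Its final values lie in a fixed compact subset of $G$, so it magnifies the estimation error by a bounded factor.
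\end{proof}

\begin{remark}\label{rmk:drift}
Item~1 of Theorem~\ref{thm:main} remains true if an analytic drift $f_0(x,\sigma)$ is added. A word can be run in arbitrarily short time at the same cost. As this time tends to zero, the rescaled trajectories converge to the driftless ones, uniformly over $\Gev^s_R$.
\end{remark}

\subsection{Analysis and proof of item~2 of Proposition~\ref{prop:one}}\label{ssec:su2}

In $\SU(2)$, the conjugates of a small rotation do not commute, so a tour gives the right answer only to first order. We remove the higher-order errors by iteration. We begin with a multiplication lemma for general $\g$, which is also used in Section~\ref{sec:track}.

Fix a function algebra $A$ and a positive integer $\nu$, and put $\tau=1/\nu$. A real function $v\in A$ is \textbf{$(L,\delta)$-available} if the following holds for every $X\in\g$ with $|X|\le1$. Some word of cost at most $L$ equals $\exp(\tau vX+F)$ with $\|F\|\le\tau\delta$, and its propagator satisfies $|p(t,\sigma)|\le\delta$ throughout. The $\rho_j$ are $(1,C\tau)$-available. Multiplication by a number in $[-1,1]$ preserves availability.

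\begin{lemma}\label{lem:mult}
For every $b$ there is $C$, depending only on $b$ and $\g$, with the following property. Let $v,v'$ be $(L,\delta)$-available, with norms at most $b$ and $\tau\le\delta\le1/C$. Then $v+v'$ is $(2L,C\delta)$-available, and $vv'$ is $(C\nu L,C\delta)$-available.
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:sum}. Since $[\g,\g]=\g$, every $X$ in the unit ball is a sum of a bounded number of brackets $[X_i,X_i']$ of elements of the unit ball. Multiply the group commutators of the words for $vX_i$ and $v'X'_i$. By~\eqref{eq:sum} and~\eqref{eq:comm}, the result is $\exp(\tau^2vv'X+O(\tau^2\delta))$. Its $\nu$th power is $\exp(\tau vv'X+O(\tau\delta))$. All intermediate powers are within $C\tau$ of the identity, and the propagator moves by at most $C\delta$ between them.
\end{proof}

\emph{Reduction to $\SU(2)$ with constant letters.} The inclusion $\su(2)\subset\g$ integrates to a homomorphism, so we may take $G=\SU(2)$. Use an orthonormal basis with $[X_1,X_2]=X_3$ and its cyclic permutations, and take $Z=X_3$. Conjugating every letter by a fixed group element preserves the cost.

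We may also allow constant letters $\exp X$. Indeed, if $1\notin\operatorname{span}\{\rho_j\}$, adjoin the origin to $\Sigma$ and extend $a$ by zero near it. Moving all constant letters to the right writes a word $p$ as $p'p(0)$, where $p'$ has no constant letters and no larger cost. If $p$ approximates $\exp(aZ)$ within $\epsilon$ on $\Sigma\cup\{0\}$, then $p'$ does so within $2\epsilon$.

We say that a word \textbf{realizes} a real function $f\in A$ with error $\eta$ if it equals $\exp(fZ+F)$ with $\|F\|\le\eta$. By conjugation, $Z$ may be replaced by $X_1$ or $X_2$. We say that $f$ has \textbf{length} $L\ge1$ and \textbf{weight} $\kappa$ if
\[
f=\sum_j\tr(\Ad(p_j)C_j),\qquad\sum_j|C_j|\,\|\Ad p_j\|\le\kappa,
\]
where the $C_j$ are constant real matrices and the $p_j$ are successive initial segments of one word of cost at most $L$. The entries of $\Ad$ are the codistinguished functions constructed in~\cite{Chen}. The next lemma turns them into control actions.

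\begin{lemma}\label{lem:lin}
A function of length $L$ and sufficiently small weight $\kappa$ is realized with error $C\kappa^2$ at cost $CL$.
\end{lemma}

\begin{proof}
Put $F_i=\sum_j\Ad(p_j)C_jX_i$, so that $f=\sum_{i=1}^3\langle F_i,X_i\rangle$. After cancellations, the word $\prod_jp_j\exp(C_jX_i/2)p_j^{-1}$ costs at most $2L+C\kappa$. By~\eqref{eq:sum}, it equals $\exp(F_i/2+O(\kappa^2))$. Multiply it by its conjugate under the half-turn about $X_i$. This gives $\exp(\langle F_i,X_i\rangle X_i+O(\kappa^2))$. Rotate $X_i$ to $Z$, and multiply the three resulting words.
\end{proof}

\emph{A scale of function algebras.} We define algebras $A_t$, $0\le t\le t_0\le1$, whose norms increase with $t$ and are invariant under complex conjugation. The set $\Gev^s_R$ will be bounded in $A_{t_0}$.

For $s>1$, let
\[
\|f\|_t=\inf\Big\{\sum|c_k|e^{t|k|^{1/s}}\ \Big|\ f=\sum c_ke^{\ii k\cdot\sigma}\text{ on }\Sigma\Big\},
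\]
where the sums run over countable subsets of $\R^d$. After a Gevrey cutoff and periodic extension, the coordinates and the members of $\Gev^s_R$ have Fourier coefficients $O(e^{-c|k|^{1/s}})$. So any small $t_0$ will do.

For $s=1$, the members of $\Gev^1_R$ are holomorphic and uniformly bounded on a complex neighborhood $U$ of $\Sigma$. Compact subsets of $\R^d$ are polynomially convex. Splitting a separating polynomial into its real and imaginary coefficients, we find for each $\zeta\in\C^d\setminus\Sigma$ a real polynomial $q$ with $\|q\|_\infty\le1$ and $|q(\zeta)|>2$. By compactness there are real polynomials $q_1,\dots,q_h$, including nonzero multiples of the coordinates, such that
\[
\|q_j\|_\infty\le1,\qquad\Pi:=\{\zeta\in\C^d\mid|q_j(\zeta)|<2\text{ for all }j\}\subset U.
\]
Let
\[
\|f\|_t=\inf\Big\{\sum|c_\alpha|e^{t|\alpha|}\ \Big|\ f=\sum c_\alpha q^\alpha\text{ on }\Sigma\Big\}.
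\]
The map $q$ embeds $\Pi$ as a closed complex submanifold of the polydisc of radius $2$. Every holomorphic function on such a submanifold extends to the polydisc~\cite[Thm.~7.4.8]{H2}. By the open mapping theorem, the members of $\Gev^1_R$ have extensions that are uniformly bounded on the polydisc of radius $3/2$. Cauchy's estimates show that $t_0=1/4$ will do.

In either scale, consider a sum $\sum c_ke^{\ii k\cdot\sigma}$ whose frequencies have a tour of length $L\ge1$. Taking $p_k=\exp((k\cdot\sigma)Z)$ shows that its real part has length $CL$ and weight $C\sum|c_k|\|e^{\ii k\cdot\sigma}\|$.

\begin{lemma}\label{lem:step}
There are $\theta\in(0,1/4]$ and $C$ with the following property. Let $0\le t'<t\le t_0$, $\Delta=t-t'$, and $\Gamma(\Delta)=\exp(C\log^2(2/\Delta))$. If $\Omega\ge\Gamma(\Delta)$, then every real $f$ with $\|f\|_t\le e^{-\Omega}$ is realized in $A_{t'}$ with error $e^{-(1+2\theta)\Omega}$, at cost at most $\Gamma(\Delta)\Omega^\gamma$.
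\end{lemma}

In the proof, constants do not depend on $t$, $t'$, or $\Omega$.

\begin{proof}[Proof for $s>1$]
Choose an expansion of $f$ with weighted sum at most $2e^{-\Omega}$. Discard the frequencies above $N=(\Omega/\Delta)^s$. The error in $A_{t'}$ is at most $2e^{-2\Omega}$.

Apply Lemma~\ref{lem:interp} in $A_{t'}$, with $\zeta=\ii\sigma$, $n=\lfloor\Omega/(8\log B)\rfloor$, and $\ell=\eta n$ for a small fixed $\eta$. The additional error is at most $4e^{-\Omega-n}$. The real part of the new sum has length $C\Omega^\gamma\Delta^{-sd}$ and weight
\[
Ce^{-\Omega}B^ne^{\ell\|\zeta\|}\le Ce^{-3\Omega/4}.
\]
Lemma~\ref{lem:lin} realizes it with error $Ce^{-3\Omega/2}$.
\end{proof}

\begin{proof}[Proof for $s=1$]
Analytic cutoffs do not exist. Instead, we write $f$ as a sum of few products, each of whose factors has small length.

\emph{Step 1: substitutes for high powers.} Put $z_j=e^{-t}q_j$, so that $\|z_j\|_t\le1$. Let $N$ be the least power of two with $N\ge3/\Delta$. The function $z_j^{N/2}$ is obtained from $1,\sigma_1,\dots,\sigma_d$ by $O(\log N)$ operations of Lemma~\ref{lem:mult}, with bounded intermediate norms. So it is $((C\nu)^{C\log N},N^C\tau)$-available in $A_t$ whenever $N^C\tau$ is small.

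Let $c_0$ be the reciprocal of a large fixed integer. Choose a multiple $\nu$ of $1/c_0$, of size polynomial in $N$, such that $N^C\tau\le c_0$. Taking a $(c_0\nu)$th power, we obtain words
\[
g_j=\exp(c_0z_j^{N/2}Z+F_j),\qquad\|F_j\|_t\le c_0^2,
\]
of cost at most $L_0=\exp(C\log^2N)\ge N$. Define $w_j=c_0^{-2}(3-\tr\Ad g_j)$. The identity $3-\tr\Ad e^F=2-2\cos|F|$ gives $w_j=z_j^N+O(c_0)$ in $A_t$. We fix $c_0$ so that
\begin{equation}\label{eq:w}
\|w_j-z_j^N\|_t\le\tfrac1{20},\qquad\text{and hence}\qquad\|w_j\|_{t'}\le e^{-3}+\tfrac1{20}\le\tfrac1{10}.
\end{equation}
Each $w_j$ is entire, and is bounded by $e^{CL_0}$ on any fixed polydisc.

The matrix $2I-\Ad g_j-\Ad g_j^{-1}$ has eigenvalues $0,c_0^2w_j,c_0^2w_j$. Take the trace of its $k$th power and use $\tr\Ad g^{-1}=\tr\Ad g$. This expresses $w_j^k$ through the functions $\tr\Ad g_j^i$, $0\le i\le k$. Thus, for $K\ge1$,
\begin{equation}\label{eq:wlen}
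w_j^k\text{ has length }KL_0\text{ and weight }e^{CK}\quad\text{for }0\le k\le K .
\end{equation}

\emph{Step 2: division.} Call a real polynomial in $z_1,\dots,z_h$ \emph{reduced} if its degree in each variable is less than $N$. Write $|v|$ for the sum of the absolute values of its coefficients. By sorting monomials, every real $F\in A_t$ can be written as $v+\sum z_j^NF_j$, with $v$ reduced and $|v|+\sum\|F_j\|_t\le\frac32\|F\|_t$. Replacing $z_j^N$ by $w_j$ leaves a remainder of norm at most $\frac3{40}\|F\|_t$. Repeating this on the remainder and summing gives
\[
F=v+\sum_jw_jF_j,\qquad|v|+\sum_j\|F_j\|_t\le2\|F\|_t .
\]
Let $K\ge L_0$ be an integer, to be chosen below. Divide $e^\Omega f$, and then its successive quotients, $K$ times. By~\eqref{eq:w},
\[
\Big\|e^\Omega f-\sum_{|\alpha|<K}w^\alpha v_\alpha\Big\|_{t'}\le5^{-K},\qquad\sum|v_\alpha|\le2^K .
\]
Put $b=\lfloor K/L_0\rfloor$, and divide each exponent by $b$ with remainder. The sum becomes $\sum_\alpha w^{b\alpha}P_\alpha$, with at most $(3L_0)^h$ terms and $b\alpha_j\le K$. Each $P_\alpha$ involves only reduced polynomials and powers of the $w_j$ below $b$. So it is entire and bounded by $e^{CK}$ on any fixed polydisc.

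\emph{Step 3: the entire factors.} Fix $b_1\ge1$ so large that $\|\sigma_i/b_1\|_{t_0}\le1$ and $\|\sin(\sigma_i/b_1)\|_{t_0}\le e^{-3}$. Let $n$ be a large fixed multiple of $K$, so that $|P_\alpha|\le e^n$ on the polydisc of radius $2b_1$. Since $|\arcsin|\le\pi/2$ on the unit disc, $P_\alpha$ is a power series in the $\sin(\sigma_i/b_1)$ with coefficients bounded by $e^n$.

Truncate this series at degree $n$. The error in $A_{t'}$ is at most $Ce^{-n}$. What remains is an exponential sum with frequencies at most $n$, whose coefficients have absolute sum at most $e^{Cn}$. Lemma~\ref{lem:interp}, with $\ell=\eta n$ and $\eta$ small, now gives a real function $S_\alpha$ of length $CK$ and weight $e^{CK}$, with $\|P_\alpha-S_\alpha\|_{t'}\le Ce^{-n}$. If $n/K$ is large enough, then
\begin{equation}\label{eq:decomp}
\Big\|f-e^{-\Omega}\sum_\alpha w_1^{b\alpha_1}\cdots w_h^{b\alpha_h}S_\alpha\Big\|_{t'}\le Ce^{-\Omega-K}.
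\end{equation}

\emph{Step 4: assembly.} Multiply each of the $h+1$ factors of a term by $\kappa_0=e^{-\Omega/(h+1)}$, and put $\kappa=\kappa_0e^{CK}$. By~\eqref{eq:wlen} and Lemma~\ref{lem:lin}, each scaled factor has norm at most $\kappa$ and is realized with error $\kappa^2$ at cost $CKL_0$. By~\eqref{eq:comm}, $h$ successive commutators realize their product with error $C\kappa^{h+2}$.

Multiply these words over $\alpha$. By~\eqref{eq:sum}, the approximant of $f$ in~\eqref{eq:decomp} is realized with error at most $e^{-\Omega}\kappa_0e^{C_1K}$, for a sufficiently large constant $C_1$. Choose
\[
K=\big\lfloor\Omega/((h+1)(C_1+1))\big\rfloor .
\]
Then $\kappa_0e^{C_1K}\le e^{-K}$, which also gives the smallness needed in this step. If the constant in $\Gamma$ is large, then $K\ge L_0$. The total error is $Ce^{-\Omega-K}$, and the cost is at most $CL_0^{h+1}\Omega\le\Gamma(\Delta)\Omega$.
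\end{proof}

\begin{proof}[Proof of item~2 of Proposition~\ref{prop:one}]
Put $\Omega_j=(1+\theta)^j\Omega_0$. Fix $\Omega_0$ large enough that $\Omega_j\ge\Gamma(t_0/(4(j+1)^2))$ for all $j\ge0$. The target $\exp(aZ)$ is a bounded power of some $\exp F_0$ with $\|F_0\|_{t_0}\le e^{-\Omega_0}$. It suffices to approximate $\exp F_0$ within $O(\epsilon^2)$.

Let $J$ be the first index with $\Omega_J\ge2\omega$. For $0\le j<J$, set
\[
\Delta_j=\frac{t_0}4\Big(\frac1{(j+1)^2}+\frac1{(J-j)^2}\Big),\qquad t_{j+1}=t_j-\Delta_j>0 .
\]
Suppose that $\exp F_0=p_j\exp F_j$, where $p_j$ is a word and $\|F_j\|_{t_j}\le e^{-\Omega_j}$. Apply Lemma~\ref{lem:step} to the three coordinates of $F_j$. By~\eqref{eq:sum}, we obtain a word $p=\exp(F_j+O(e^{-(1+2\theta)\Omega_j}))$. Put $p_{j+1}=p_jp$. Then $p^{-1}\exp F_j=\exp F_{j+1}$ with $\|F_{j+1}\|_{t_{j+1}}\le e^{-\Omega_{j+1}}$, provided that $\Omega_0$ is large.

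The word $p_J$ has the required accuracy. Its cost is at most
\[
3\,\Omega_J^\gamma\sum_{i\ge1}\Gamma\Big(\frac{t_0}{4i^2}\Big)(1+\theta)^{-\gamma i}\le C\omega^\gamma .\qedhere
\]
\end{proof}

\subsection{Proof of the lower bounds}

\emph{Test functions.} Let $\sigma^0+[0,\pi/b]^d\subset\Sigma$ and $N=\lfloor(\omega/(2sd))^s\rfloor$. Let $\mathcal T$ be the real span of the products $\prod_i\cos(bk_i(\sigma_i-\sigma^0_i))$, $0\le k_i<N$. It has dimension $N^d$, and each member attains on $\Sigma$ its maximum modulus over $\R^d$.

Suppose that $a\in\mathcal T$ and $\|a\|_\infty\le\sqrt\epsilon$. Bernstein's inequality and $N^j\le(j!)^se^{sN^{1/s}}$ give $|\partial^\alpha a|\le b^{|\alpha|}(\alpha!)^s$. So, for a fixed analytic curve $\chi$ in $M$ and large $R$, the profile $\chi\circ a$ lies in $\Gev^s_R$. By volume comparison, this ball of $\mathcal T$ contains an $\epsilon^{3/4}$-separated set $\mathcal A$ with
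\begin{equation}\label{eq:pack}
\log|\mathcal A|\ge N^d\omega/4 .
\end{equation}

\emph{Short inputs.} Consider an input of cost $L$ in a fixed representation. The $j$th term of the Picard series of its propagator is a polynomial in $\sigma$ of degree at most $j$, bounded on $\Sigma$ by $(CL)^j/j!$. This gives the following fact.

\begin{itemize}
\item[(P)] For every $K$ there is $c_K>0$ such that, if $L\le c_Kn$, the propagator is at every time within $e^{-Kn}$ of a matrix polynomial of degree less than $n$.
\end{itemize}

\emph{Steering, general case.} Fix $x_0\in M$ and $Z$ with $Z(x_0)\ne0$. We steer the constant profile $x_0$ toward the targets $x_0\exp(aZ)$, $a\in\mathcal A$. Put $n=\lceil\eta N\rceil$, and suppose that all costs are at most $c\,\omega^s$, with $c$ small in terms of $\eta$.

By (P), each function $\phi(x_0\exp(aZ))$ is within $C\epsilon$ of a vector polynomial of degree less than $n$. These polynomials are bounded and $\epsilon$-separated, and they lie in a space of dimension at most $ln^d$. Hence $\log|\mathcal A|\le2ln^d\omega$. For small $\eta$ this contradicts~\eqref{eq:pack}. Thus $\mathsf S(\epsilon)\ge c\,\omega^s$.

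\emph{Steering when {\rm(C)} fails.} We may assume $s>1$. We first show that the orbit $x_0G_\n$ is not dense. Let $Z_1,\dots,Z_k$ span $\n$ and be nilpotent elements of subalgebras $\slr$. The map $a\mapsto\phi(x_0e^{a_1Z_1}\cdots e^{a_kZ_k})$ is polynomial and has rank less than $\dim M$. Its image therefore lies in an algebraic set of dimension less than $\dim M$. By analyticity this set contains $\phi(x_0G_\n)$. It cannot contain $\phi(M)$, because $\phi$ is an immersion.

Let $G_0$ be the stabilizer of $x_0$. It follows that $G_1=\overline{G_0G_\n}$ is a proper closed subgroup. Choose $Z$ outside its Lie algebra. Let $\bar\pi$ be the representation in item~3 of Lemma~\ref{lem:structure}.

Suppose that all targets are reached within $\epsilon$ at cost at most $L\le\omega^\gamma$. By Lemma~\ref{lem:structure}, $\|\bar\pi(p)^{\pm1}\|\le\omega^C$ for all propagators of such cost. Cut each input into $J=\lceil L/(c_1\omega)\rceil$ pieces of cost at most $c_1\omega$. By (P), for small $c_1$ the image under $\bar\pi$ of each piece is within $\epsilon^3$ of a polynomial of degree at most $\omega$. All such images are therefore covered by $\exp(C\omega^{d+1})$ sets of diameter $4\epsilon^3$.

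Suppose that the inputs for $a,a'\in\mathcal A$ have corresponding pieces in the same sets. By telescoping, their final propagators satisfy $\|\bar\pi(p^{-1}p')-I\|\le\epsilon$. Pointwise in $\sigma$, we also have
\[
p\in G_0\,e^{aZ}e^{O(\epsilon)},\qquad p'\in G_0\,e^{a'Z}e^{O(\epsilon)}.
\]
So $\exp((a-a')Z)$ is within $O(\epsilon)$ of $G_1$. By the choice of $Z$, this gives $\|a-a'\|_\infty=O(\epsilon)$, and hence $a=a'$. Now~\eqref{eq:pack} yields $CJ\omega^{d+1}\ge N^d\omega$. Thus $J\ge c\,\omega^{d(s-1)}$, and $L\ge c\,\omega^\gamma$.

\emph{Estimation, general case.} Take an analytic curve $\chi$ with $\chi'(0)\ne0$. For $a\in\mathcal T$ with $\|a\|_\infty=\sqrt\epsilon$, the profiles $\chi(a)$ and $\chi(-a)$ are more than $\epsilon$ apart. Their outputs differ by
\[
\int_\Sigma D_a\,\pi(p(t))\,d\mu,\qquad D_a=\phi(\chi(a))-\phi(\chi(-a)).
\]
Suppose that there is a space $W$ of continuous functions, with $l\dim W<N^d$, such that every entry of every $\pi(p(t))$ is within $\epsilon^\beta$ of $W$. The map $a\mapsto D_a$ is continuous and odd. By the Borsuk--Ulam theorem, some $a$ satisfies $\int D_aw\,d\mu=0$ for all $w\in W$. The outputs then differ by $O(\epsilon^{\beta+1/2})$, so the input fails.

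If the cost is at most $c\,\omega^s$ with $c$ small, then by (P) the polynomials of degree less than $\lceil\eta N\rceil$ form such a space for small $\eta$. Thus $\mathsf E(\epsilon)\ge c\,\omega^s$.

\emph{Estimation when {\rm(O)} fails.} Again let $s>1$. By the constant rank theorem, we can choose $\chi$ so that all functions in $\n V$ are constant along it. Then $D_a$ takes values in the annihilator of $\n V$. This subspace is $G$-invariant and $G_\n$ acts trivially on it. We may therefore replace $\pi$ by its restriction, which has polynomial growth.

Cut an input of cost $L\le\omega^\gamma$ at times $t_j$ into $J=\lceil L/(c_1\omega)\rceil$ pieces. Choose $c_1$ so that (P) gives error $\epsilon^{\beta+1}$ in degree at most $\omega$. Let $W$ be spanned by the products of such polynomials with the entries of the $\pi(p(t_j))$. It has the required approximation property, and $\dim W\le CJ\omega^d$. A successful input must therefore have $CJ\omega^d\ge N^d$, so $L\ge c\,\omega^\gamma$. This completes the proof of Theorem~\ref{thm:main}. \qed

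\section{The Cost of Path-Controllability}\label{sec:track}

The inputs of Section~\ref{sec:cost} make large excursions. Path-controllability, the property established in~\cite{Chen}, forbids them.

\begin{definition}[Tracking cost]
$\mathsf T(\epsilon)$ is the infimum of all $L$ with the following property. For every path $\hat x\in\Gev^s_R$ on $[0,1]\times\Sigma$, some input of cost at most $L$ keeps the trajectory starting at $\hat x(0)$ within $\epsilon$ of $\hat x(t)$ for all $t\in[0,1]$.
\end{definition}

\begin{theorem}\label{thm:track}
For every complete distinguished system~\eqref{eq:sys} and all $s,R\ge1$,
\[
\log\mathsf T(\epsilon)\le s\,\omega\log_2\omega+O(\omega).
\]
Suppose further that $\Sigma$ has interior points, that $R$ is large enough, and that either $s=1$ or $\dim\g=\dim M$. Then
\[
\mathsf T(\epsilon)=\epsilon^{-(s+o(1))\log_2\log(1/\epsilon)} .
\]
\end{theorem}

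The mechanism is that, inside a tube of radius $\epsilon$, each doubling of the degree in $\sigma$ multiplies the cost by about $1/\epsilon$. We prove that this price is both sufficient and necessary.

\subsection{Proof of the upper bound}

Let $\{X_i\}$ be an orthonormal basis of $\g$. Write $\partial_t\hat x=\sum_ia_i(t,\sigma)X_i(\hat x)$, using the solution of least norm. The functions $a_i(t,\cdot)$ lie in a fixed class $\Gev^s_{R'}$. Let $a$ be one of them. If $1\notin\operatorname{span}\{\rho_j\}$, extend $a$ by zero near the origin.

By Lemma~\ref{lem:fourier}, $a$ is within $\epsilon^2$ of a real Chebyshev sum $P$ of degree $N=O(\omega^s)$ with bounded coefficients. Either constants are available, or $|P(0)|\le\epsilon^2$. It therefore suffices to produce $\widetilde P$, where $\widetilde v$ denotes $v-v(0)$. We use the identities
\[
\widetilde{vv'}=\widetilde v\,\widetilde{v'}+v(0)\widetilde{v'}+v'(0)\widetilde v,\qquad
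T_k=2T_{\lceil k/2\rceil}T_{\lfloor k/2\rfloor}-T_{k\bmod2}.
\]
For a suitable integer $K=O(N^d)$, they compute $\widetilde P/K$ from the coordinates, with bounded intermediate functions. The computation has at most $\log_2N+O(1)$ levels of products and $O(\log N)$ levels of sums.

By Lemma~\ref{lem:mult} in the sup-norm, $\widetilde P/K$ is $(N^C\nu^{\log_2N+C},N^C\tau)$-available. Repeat the word $K$ times and multiply over $i$. For each $t$ we obtain a word
\[
\exp\Big(\tau\sum_ia_i(t,\cdot)X_i+O(N^C\tau^2+\tau\epsilon^2)\Big),
\]
whose propagator stays within $N^C\tau$ of the identity.

Run the word for $t=k\tau$ during $[k\tau,(k+1)\tau]$, for $k=0,\dots,\nu-1$. This is an Euler scheme for $\hat x$ with local error $O(N^C\tau^2+\tau\epsilon^2)$. Its unperturbed steps are $(1+C\tau)$-Lipschitz near the path. By the discrete Gronwall inequality, the error at all times is $O(N^C\tau+\epsilon^2)$.

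Take $\nu=\lceil N^{C'}/\epsilon\rceil$ with $C'$ large. The error is then below $\epsilon$, and the logarithm of the total cost is at most $(\omega+O(\log\omega))(s\log_2\omega+O(1))$. \qed

\begin{remark}\label{rmk:drift2}
The same bound holds with a drift $f_0$ that is analytic for $\sigma$ near $\Sigma$. Define the $a_i$ from $\partial_t\hat x-f_0$, and run each word in a sufficiently short time at the start of its step.
\end{remark}

\subsection{Analysis and proof of the lower bound}

Fix a segment in $\Sigma$, and an affine function $\xi$ on $\R^d$ that maps it bijectively onto $[-1,1]$. In this subsection $\|\cdot\|$ is the sup-norm on the segment. For a $\g$-valued function $F$ and $j\ge0$, let $e_j(F)$ be its distance to the polynomials in $\xi$ of degree at most $2^j$. For $j<0$, put $e_j(F)=\|F\|$, with zero as the approximant.

\begin{lemma}\label{lem:slow}
There is $C$ with the following property. Suppose that an input has cost at most $L$, where $L\ge2$, and that its propagator is $\exp F(t)$ with $\|F(t)\|\le\kappa\le1/C$ for all $t$. If $C\kappa\log(L/\kappa)\le\lambda\le1$, then
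\[
e_j(F(t))\le CL\lambda^{j+1}\qquad\text{for all }j\text{ and }t.
\]
\end{lemma}

\begin{proof}
Put $|F|_*=\sup_{j\in\mathbb Z}\lambda^{-j-1}e_j(F)$. Let $\|F\|,\|F'\|\le3\kappa$, and consider the BCH series
\[
\log(e^Fe^{F'})=F+F'+\sum_{k\ge2}Z_k(F,F').
\]
The term $Z_k$ is a homogeneous polynomial of degree $k$. Its Lipschitz constant on arguments of norm at most $6\kappa$ is at most $(C_1\kappa)^{k-1}$.

Replace $F$ and $F'$ by their best approximants at level $j-k+1$. These have norm at most $6\kappa$. Since $k\le2^{k-1}$, the term $Z_k$ becomes an admissible approximant at level $j$. Hence
\[
e_j(Z_k(F,F'))\le(C_1\kappa/\lambda)^{k-1}\lambda^{j+1}(|F|_*+|F'|_*).
\]
Summing over $k$ gives
\begin{equation}\label{eq:subadd}
|\log(e^Fe^{F'})|_*\le(1+2C_1\kappa/\lambda)(|F|_*+|F'|_*).
\end{equation}

Next, consider an input of cost $\ell\le\kappa$. The $k$th term of the Magnus series for the logarithm of its propagator has degree at most $k$ and norm at most $(C_2\ell)^k$. Since $C_2\ell\le\lambda/2$ and $2^j\ge j+1$, this logarithm has $|\cdot|_*\le2C_2\ell$.

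Cut $[0,t]$ into $2^J$ intervals of equal cost, where $J=\lceil\log_2(L/\kappa)\rceil$. The propagator over any subinterval has a logarithm of norm at most $3\kappa$. Merge the intervals in pairs, $J$ times, using~\eqref{eq:subadd}. We obtain $|F(t)|_*\le2C_2L(1+2C_1\kappa/\lambda)^J\le CL$.
\end{proof}

Lemma~\ref{lem:slow} needs a small propagator, whereas tracking constrains only the state. When stabilizers have positive dimension, we close this gap with a rapidly oscillating initial profile.

\emph{The test path for $s=1$.} Choose an analytic curve $\chi:\R\to M$ along which no nonzero element of $\g$ vanishes identically. Such a curve exists: in a chart onto a Euclidean space, finitely many points detect all of $\g$, and a polynomial curve passes through them.

Since $\g$ is finite dimensional, there is $k$ such that the $k$-jet at $0$ of $X(\chi(\cdot))$ determines $X$. Taylor's formula then gives, for small $\delta$,
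\begin{equation}\label{eq:jet}
\frac1{2\pi}\int_0^{2\pi}|X(\chi(\delta\cos\vartheta))|^2d\vartheta\ge c\,\delta^{2k}|X|^2 .
\end{equation}

Fix $0<\theta<1/4$ and a unit vector $Z\in\g$. Let $n=2^j$ be the largest power of two not exceeding $\eta\omega$, and put $\delta=e^{-C_0n}$. Choose $C_0$ so large that $\delta T_{2n}(\xi)$ and $\delta T_{5n}(\xi)$ are bounded by $1$ on a fixed complex neighborhood of $\Sigma$. Set
\[
x^0=\chi(\delta T_{5n}(\xi)),\qquad F^0(t)=t\delta T_{2n}(\xi)Z,\qquad\hat x(t)=x^0\exp F^0(t).
\]
This path belongs to $\Gev^1_R$ for a large fixed $R$.

Let $P$ be a $\g$-valued polynomial of degree at most $2n$, and substitute $\xi=\cos\vartheta$. Then $|P(x^0)|^2$ is a quadratic form in the coordinates of $P$, whose coefficients contain only frequencies divisible by $5n$. Products of two coordinates of $P$ contain only frequencies up to $4n$. So the mean over $\vartheta$ is unchanged if the coefficients are replaced by their means. By~\eqref{eq:jet}, $\|P(x^0)\|^2\ge c\,\delta^{2k}\|P\|^2/(4n+1)$. For small $\eta$, we therefore have
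\begin{equation}\label{eq:free}
\delta\ge\epsilon^\theta,\qquad\|P\|\le\epsilon^{-\theta}\|P(x^0)\| .
\end{equation}

\emph{The test path for $\dim\g=\dim M$.} Let $n=2^j$ be the largest power of two not exceeding $\eta\omega^s$. Take $x^0$ constant, $\delta=e^{-sn^{1/s}}$, and $F^0(t)=t\delta\cos(4n\xi)Z$. Then $\hat x=x^0\exp F^0$ belongs to $\Gev^s_R$ for a large fixed $R$. Evaluation at $x^0$ is injective on $\g$. So, for small $\eta$, \eqref{eq:free} holds for every continuous $P$.

In both cases, the alternation theorem gives $e_j(F^0(t))=t\delta$.

\emph{Conclusion of the proof.} Suppose that an input of cost at most $L$, where $L\ge2$, tracks $\hat x$ within $\epsilon$. We may assume $\log L\le\omega^2$. Put
\[
\kappa=2\epsilon^{1-2\theta},\qquad\lambda=\epsilon^{1-3\theta},\qquad t_*=\kappa/(2\delta)\le1 .
\]
Assume, for contradiction, that $CL\lambda^{j+1}\le\epsilon$, with $C$ from Lemma~\ref{lem:slow}.

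Let $t_1\le t_*$ be the largest time such that $p(t)=\exp F(t)$ and $\|F(t)\|\le\kappa$ on $[0,t_1]$. By the lemma, $F(t_1)$ is within $\epsilon$ of a polynomial $P$ of degree at most $n$. Tracking and Taylor's formula give
\[
\|(F(t_1)-F^0(t_1))(x^0)\|\le\epsilon+O(\kappa^2)\le2\epsilon .
\]
Applying~\eqref{eq:free} to $P-F^0(t_1)$, we find that
\[
\|P-F^0(t_1)\|\le C\epsilon^{1-\theta}=o(\kappa).
\]
Consequently $\|F(t_1)\|\le\kappa/2+o(\kappa)<\kappa$, which forces $t_1=t_*$. But then $e_j(F^0(t_*))=o(\kappa)$, whereas this distance equals $\kappa/2$.

This contradiction shows that $L\ge c\,\epsilon\lambda^{-j-1}$. Since $j=s\log_2\omega-O(1)$, we obtain
\[
\log\mathsf T(\epsilon)\ge(1-3\theta)\,s\,\omega\log_2\omega-O(\omega).
\]
The required $R$ does not depend on $\theta$. Letting $\theta\to0$ completes the proof of Theorem~\ref{thm:track}. \qed

\section{Conclusions}

For complete driftless distinguished systems whose parameter set has interior points, we determined the exact order of the costs of steering and estimation in every Gevrey class. Each cost has one of two exponents, selected by the dual rank conditions (C) and (O). This gives a design rule: the number of parameters disappears from the exponent, for all $s$, precisely when the ideal generated by the subalgebras $\slr$ moves the state, or is seen by the outputs, in every direction. Tracking analytic paths has a superpolynomial cost whose leading asymptotics are the same for all of these systems.

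We have not treated pre-distinguished systems, incomplete control fields, or lower bounds in the presence of a drift. For $s>1$ and stabilizers of positive dimension, the constant in the tracking law also remains open. Since $\Gev^1_R\subset\Gev^s_R$, our bounds place it between $1$ and $s$.

\end{document}
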